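# The Optimal Trade-off for Black-Box Workarounds to the Stopping-Time Issue in IMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen repaired the analysis of the influence maximization algorithm IMM in two ways. One doubles the number of samples, and the other multiplies the failure probability $\delta$ by the number of possible sample lengths. Both use the guarantees of IMM's two phases as black boxes, and we determine how far black-box workarounds can be improved. As $\delta\to0$, each is matched, up to an additive 2 in the factor multiplying $\delta$, by one that either rounds the length up or regenerates the samples. Suppose the lengths span a ratio $\Lambda$, the expected number of samples may grow by a fixed factor $c\in(1,2)$, and $\delta\le\Lambda^{-\omega(\ln\ln\ln\Lambda)}$. Then the best factor is $(\kappa(c)+o(1))\ln\Lambda$ for an explicit $\kappa(c)>0$. Thus doubling is optimal among black-box workarounds that lose only a constant factor in $\delta$.

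## 1 Introduction

The IMM algorithm of Tang, Shi and Xiao [15] draws random samples until it judges that it has enough, and then selects seeds from them. Chen [2] observed that the selection step was analyzed for a fixed number of samples, although the samples themselves determine that number. He gave two workarounds, regeneration and a union bound, and asked whether a less costly one exists.

We answer this question for *black-box* workarounds. These use only the two facts that Chen's derivations use: selection rarely fails at each sufficiently large fixed length, and the chosen length is rarely too small. They are otherwise unrestricted. They may read the stopping rule, inspect the samples, discard the influential ones, and duplicate or invent samples.

We show that, for small failure probabilities, this freedom is of essentially no use. Chen's workarounds are the two ends of an optimal trade-off between samples and failure probability, and a simple rule attains the points in between. The lower bounds do not say that IMM itself fails. They say that any better repair must use more about IMM than these two facts.

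### 1.1 Background and Related Work

Influence maximization asks for $k$ seed nodes that activate the most nodes in expectation [12]. Scalable algorithms with guarantees sample reverse-reachable (RR) sets [1], and need a number of them that depends on the unknown optimum. TIM [16] and the recent algorithm of Zhang [17] choose this number from a separate sample. OPIM-C [14] takes a union bound over doubling lengths. We know of no earlier lower bound on the trade-off between these two approaches.

Union bounds over geometrically spaced times are classical in sequential analysis [4, 10]. Shifting such a grid at random is standard in online algorithms [3]. Our upper bound just combines these ideas with regeneration, and our contribution is the matching lower bound.

Two lines of work are close to that bound. Farrell [8] and Duchi and Haque [5] prove iterated-logarithm lower bounds for sequential tests and for estimates that are valid at all times. Our problem has one output, and regeneration removes the growing penalty altogether. The question is how many extra samples it takes to remove it.

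In adaptive data analysis, the increase in failure probability is bounded by description length [6] or by maximal leakage [7, 11]. These results analyze a given selection mechanism. The sum of maxima in our Lemma 3 has the form of maximal leakage. We show that one stopping rule forces this quantity on every workaround, whichever samples it chooses to discard.

## 2 Description of the Trade-off

### 2.1 Brief Description of the Two Workarounds

Consider a network with $n$ nodes and optimal influence spread $\mathit{OPT}$. Let $\lambda^*$ be the sample-size parameter of IMM, and let $\delta=n^{-\ell}$. IMM has two guarantees [15, Theorems 1 and 2], made precise in [2].

- For each fixed $\theta\ge\lambda^*/\mathit{OPT}$, the NodeSelection procedure applied to $\theta$ independent RR sets fails to give a $(1-1/e-\varepsilon)$-approximation with probability at most $\delta$.
- The random length $T$ returned by the Sampling procedure is below $\lambda^*/\mathit{OPT}$ with probability at most $\delta$.

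Up to rounding, $T$ lies between $\lambda^*/n$ and $\lambda^*$. Workaround 1 gives NodeSelection $T$ fresh RR sets, so it draws $2T$ in all and fails with probability at most $2\delta$. Workaround 2 keeps the original RR sets and sums over the possible values of $T$. This gives a bound of about $\lambda^*\delta$, which it offsets by increasing $\ell$.

### 2.2 Treatment of Black-Box Workarounds

Fix $\delta\in(0,1)$ and integers $1\le a\le b$. Put
$$\Theta=\{a,\dots,b\},\qquad M=|\Theta|,\qquad \Lambda=b/a.$$
For IMM, $M\approx\lambda^*$ and $\Lambda\approx n$.

A *length rule* $(X,T)$ consists of a finite set $X$ of possible samples and a stopping time $T$ for the sequence $z_1,z_2,\ldots\in X$, with values in $\Theta$. An *instance* for this rule is a triple $(P,\theta^*,f)$. The samples are i.i.d. from $P$, and $\theta^*\in\Theta$ is the required length. For a finite sequence $x$ over $X$, the number $f(x)\in[0,1]$ is the probability that selection fails on input $x$. An instance must satisfy
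$$\mathbb E_{x\sim P^\theta}f(x)\le\delta\ \text{ for each fixed }\theta\ge\theta^*,\qquad \Pr\{T<\theta^*\}\le\delta. \tag{1}$$

A *workaround* is a randomized algorithm that is given $a,b,\delta$ and the rule, but not the instance. It draws samples one at a time and stops after some number $m$ of them. It then outputs any finite sequence $x$ over $X$, which is the input to the final selection. We write $N=|x|$. Its computation is unlimited. We say that it has

- *cost* $c$ if $\mathbb E\,m\le c\,\mathbb E\,T$ for every rule and every $P$;
- *inflation* $K$ if $\mathbb E f(x)\le K\delta$ for every rule and every instance.

Let $K^*(c)$ be the infimum of the inflations attainable at cost $c$. It also depends on $a,b,\delta$. Workaround 1 has $(c,K)=(2,2)$, and the union bound of Workaround 2 has $(c,K)=(1,M)$.

In IMM, inflation $K$ is offset by adding $\log_nK$ to $\ell$. Cost is measured against Sampling run with this adjusted $\ell$.

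### 2.3 Summary of the Results

For a set $G$ of integers, called *checkpoints*, let $G(t)$ be its smallest element that is at least $t$, or $\infty$ if there is none. Define
$$\Phi(c)=\min\big\{\mathbb E|G| \;:\; \mathbb E\min(G(t),2t)\le ct\ \text{ for all }t\in\Theta\big\},$$
where the minimum is over random subsets $G\subseteq\Theta$. This is a finite linear program, with $\Phi(1)=M$ and $\Phi(2)=0$.

**Theorem A.** *Fix $a$ and $b$.*

1. *For every $c\ge1$, we have $K^*(c)\le\Phi(c)+2$ for all $\delta$, and $\liminf_{\delta\to0}K^*(c)\ge\Phi(c)$.*
2. *Among workarounds that always satisfy $m\le 2T-1$, with $T$ evaluated on the same sample sequence, the infimum of the inflation tends to $\lfloor\log_2\Lambda\rfloor+1$ as $\delta\to0$.*

By part 2, in this limit, always saving even one sample over Workaround 1 makes the inflation logarithmic.

The proof of Theorem A uses an exponentially small $\delta$. The next two theorems treat values closer to those of IMM. The function
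$$\psi(\kappa)=1+\int_1^2\max(0,\,1-\kappa\ln u)\,du=
\begin{cases}2-(2\ln2-1)\kappa,&0\le\kappa\le1/\ln2,\\ \kappa(e^{1/\kappa}-1),&\kappa\ge1/\ln2\end{cases}$$
decreases continuously and strictly from 2 to 1. Let $\kappa(c)$ be its inverse.

| $c$ | 1.1 | 1.25 | 1.5 | 1.9 | 2 |
|---|---|---|---|---|---|
| $\kappa(c)$, rounded | 5.33 | 2.32 | 1.29 | 0.26 | 0 |

**Theorem B.** *Fix $c\in(1,2)$.*

1. *For all $a,b,\delta$, we have $K^*(c)\le\kappa(c)\ln\Lambda+4$.*
2. *For every $\xi\in(0,1)$ there are $A$ and $\Lambda_0$, depending only on $c$ and $\xi$, such that $\Lambda\ge\Lambda_0$ and $\delta\le\Lambda^{-A\ln\ln\ln\Lambda}$ imply*
$$K^*(c)\ge(1-\xi)\,\kappa(c)\ln\Lambda.$$
3. *If only $\delta\le1/\Lambda$ is assumed, then $K^*(c)=\Omega(\ln\Lambda/\ln\ln\ln\Lambda)$ as $\Lambda\to\infty$, with a constant depending only on $c$.*

Part 3 covers the values $\Lambda\approx n$ and $\delta=n^{-\ell}$ for every $\ell\ge1$. At these values, no fixed cost below 2 permits bounded inflation.

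**Theorem C.** *For every $\xi\in(0,1)$ there is $A$ such that $b\ge2$ and $\delta\le b^{-A}$ imply $(1-\xi)M\le K^*(1)\le M$.*

So without extra samples, the union bound of Workaround 2 is tight already for polynomially small $\delta$.

**Remark.** Abstract samples can be realized as RR sets in the triggering model [12]. Encode $z\in X$ in binary, assign a pair of nodes to each bit, and let $V_z$ be the union of the pairs whose bit is 1. Add a hub and at least one spare node. The hub's triggering set is $V_z$ with $z\sim P$, and every other node's triggering set is $\{\text{hub}\}$.

The RR set with root $v$ is then $\{v,\text{hub}\}\cup V_z$. It determines $z$ and can be simulated from $z$. For $k=1$, the hub has spread $n$ and a spare node has spread 1. Returning a spare node with probability $f(x)$, and the hub otherwise, realizes $f$. In such examples the selection is not greedy and $\theta^*$ is not $\lambda^*/\mathit{OPT}$. A black-box workaround uses neither of those properties.

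## 3 A Third Workaround: Round or Regenerate

Draw a checkpoint set $G\subseteq\Theta$ independently of the samples, and run the length rule to obtain $T$. If $G(T)<2T$, extend the sequence to length $G(T)$ and output all of it. Otherwise output $T$ fresh samples.

This workaround draws $m=\min(G(T),2T)$ samples, so it has cost $\max_t\mathbb E\min(G(t),2t)/t$. Its output satisfies
$$f(x)\le \mathbb I\{T<\theta^*\}+\sum_{s\in G,\ s\ge\theta^*}f(z_1,\dots,z_s)+\mathbb I\{T\ge\theta^*\}\,f(z_{T+1},\dots,z_{2T}).$$
Given $T$, the samples after time $T$ are i.i.d. Hence (1) gives inflation $\mathbb E|G|+2$, which is the upper bound in Theorem A(1).

If $G$ is deterministic and regeneration never occurs, the inflation is at most $|G|$. Indeed, if $\theta^*\le\min G$, only the sum is needed. Otherwise we need the first term and at most $|G|-1$ terms of the sum. Taking $G=\Theta$ gives the upper bound in Theorem C. Taking
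$$G=\{\min(b,\,2^{j+1}a-1):0\le j\le\lfloor\log_2\Lambda\rfloor\}$$
gives the upper bound in Theorem A(2).

For Theorem B(1), write $\kappa=\kappa(c)$. With $U$ uniform on $[0,1)$ and $\rho>1$, let
$$G_\rho=\{\min(b,\lfloor a\rho^{\,j+U}\rfloor):j\ge0\}.$$
Then $|G_\rho|\le\ln\Lambda/\ln\rho+2$. For $t\in\Theta$, the first number $a\rho^{j+U}$ that is at least $t$ is distributed as $t\rho^U$. Rounding it down and capping it at $b$ leaves it at least $t$. Thus $\mathbb E\,G_\rho(t)\le t(\rho-1)/\ln\rho$.

If $\kappa\ge1/\ln2$, use $G_\rho$ with $\rho=e^{1/\kappa}$. Otherwise use $G_2$ with probability $\kappa\ln2$, and the empty set with the remaining probability. In both cases the cost is at most $\psi(\kappa)=c$ and $\mathbb E|G|\le\kappa\ln\Lambda+2$.

## 4 Lower Bounds for All Black-Box Workarounds

The main obstacle is selective discarding. If one unusual sample causes the stop, a workaround can find that sample and remove it. We therefore make the stop depend on the samples spanning a $d$-dimensional vector space. Any fewer than $d$ discarded vectors lie in a hyperplane, however they were chosen. They are thus consistent with a distribution that rarely leaves the hyperplane, and under that distribution every sample that left it is still in the output.

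### 4.1 Duplicated and Invented Samples Do Not Help

Call a workaround *honest* if, whenever $m<2b$, it outputs $(z_{i_1},\dots,z_{i_N})$ for some distinct indices $i_1,\dots,i_N\le m$. In that case let $y$ denote the sequence of the $m-N$ discarded samples.

**Lemma 1.** *Let $W$ have inflation $K$, and let $\zeta\in(0,1)$. There is an honest workaround $W'$ with inflation $K/(1-\zeta)$ and the same cost. If $W$ always has $m\le2T-1$, so does $W'$.*

*Proof.* We authenticate the samples with random tags. Given $(X,T)$, let $L=\lceil4b^2/(\zeta\delta)\rceil$. The workaround $W'$ picks a uniformly random function $h:X\times[L]\to[L]$. It runs $W$ on the sample set $X\times[L]\times[L]$, with $T$ reading the first coordinates. Each sample $z$ is passed to $W$ as $(z,u,h(z,u))$ with a fresh uniform $u$.

Let $x'$ be the output of $W$. If $m\ge2b$, or if $x'$ consists of distinct triples that were passed to $W$, then $W'$ outputs the first coordinates of $x'$. Otherwise it *aborts* and outputs the empty sequence. Thus $W'$ is honest. Given $h$, the triples are i.i.d. from some distribution $P_h$, so the bounds on $m$ carry over.

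Given an instance $(P,\theta^*,f)$, set $f_h(x')=1$ if $x'$ has a triple inconsistent with $h$, or has fewer than $\min(|x'|,2b)$ distinct triples. Otherwise let $f_h(x')$ be $1-\zeta$ times the value of $f$ on the first coordinates. For an i.i.d. sequence, the first case requires a repeated $u$ among the first $2b$ triples, which has probability at most $\zeta\delta$. Hence $(P_h,\theta^*,f_h)$ satisfies (1).

Suppose $W'$ aborts. If all triples of $x'$ were passed to $W$, then one is repeated and $m<2b$, so $f_h(x')=1$. Otherwise take the first triple of $x'$ that was not passed. Conditional on the run of $W$, it is inconsistent with $h$ with probability at least $1-1/L\ge1-\zeta$. Combining the aborting and non-aborting cases, the output $x$ of $W'$ satisfies
$$(1-\zeta)\,\mathbb Ef(x)\le\mathbb Ef_h(x')\le K\delta.\qquad\square$$

Since the theorems concern infima, it suffices to prove their lower bounds for honest workarounds.

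### 4.2 The Hard Length Rule

The parameters are a set $S\subseteq\Theta$ of *scales*, an integer $\nu\ge1$, a prime $q$, and, for each $t\in S$, a dimension $d_t\ge1$ and a rate $p_t\in(0,1]$.

Each scale $t$ has $\nu$ *channels*. A sample has one entry per channel, and an entry at scale $t$ is either blank or a vector in $\mathbb F_q^{d_t}$. Scale $t$ is *complete* at time $s$ if, in each of its channels, the vectors in the first $s$ samples span $\mathbb F_q^{d_t}$. Define
$$T=\min\{s\in\Theta:\text{ some scale }t\le s\text{ is complete at time }s\},$$
with $T=b$ if there is no such $s$.

Independently for each $t\in S$, choose a uniformly random *marked* channel $i_t$ and a uniformly random linear hyperplane $H_t\subset\mathbb F_q^{d_t}$. Write $H$ for all these choices. The rule does not depend on $H$.

In all the distributions below, the entries of a sample are independent. An entry at scale $t$ is blank with probability $1-p_t$. A non-blank entry in an unmarked channel is uniform on the whole space. The distributions differ only in the non-blank entries of the marked channels.

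- Under $Q_{t,H}$, such an entry is uniform on the whole space at scale $t$, and uniform on $H_s$ at every scale $s\ne t$.
- Under $P_H$, at every scale $s$, it is uniform on $H_s$ with probability $1-r$ and uniform on the whole space with probability $r$. We fix $r$ in Lemma 3.

Under $Q_{t,H}$ only scale $t$ can become complete, so $T\ge t$. Moreover, **$Q_{t,H}$ does not depend on $(i_t,H_t)$.** We write $\Pr_t$ and $\mathbb E_t$ for the experiment that draws $H$ and then runs the workaround on $Q_{t,H}$.

**Lemma 2.** *Let a workaround have inflation $K$, and let $t\in S$. Then $\Pr_t\{N<t\}\le K\delta$. If $\beta\ge\delta$ and $B$ is a set of sequences with $Q_{t,H}^\theta(B)\le\beta$ for all $H$ and all $\theta\ge t$, then $\Pr_t\{x\in B\}\le K\beta$.*

*Proof.* For every $H$, the triple $(Q_{t,H},t,f)$ satisfies (1), both for $f(x)=\mathbb I\{|x|<t\}$ and for $f(x)=(\delta/\beta)\,\mathbb I\{x\in B\}$. $\square$

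### 4.3 The Failures at Different Lengths Add Up

For a sequence of samples, let $w_t(\cdot)$ count its non-blank entries in the marked channel of scale $t$, and let $w=\sum_{t\in S}w_t$. For an honest workaround and parameters $D,R\ge1$, define
$$\mathcal E_t=\{\,m<2b,\ \ w_t(y)<d_t,\ \ w_t(x)\le D,\ \ w(z_1,\dots,z_m)\le R\,\},$$
$$g(s)=\max_{t\in S}\ \Pr\nolimits_t\{\mathcal E_t\wedge N=s\}.$$
The essential condition is $w_t(y)<d_t$: too few vectors were discarded to span the space.

**Lemma 3.** *Let $\eta\in(0,1)$, $q\ge1/\eta$ and $\delta\le(1-\eta)(\eta/R)^D$. Every honest workaround with inflation $K$ satisfies*
$$K\ge(1-\eta)^2\sum_s g(s).$$

*Proof.* Put $r=\eta/R$, so that $(1-r)^R\ge1-\eta$. For each $s<2b$, let $t(s)$ attain the maximum defining $g(s)$. This choice does not depend on $H$. For a sequence $x$, write $P_H(x)$ and $Q_{t,H}(x)$ for its product probabilities. Define
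$$f_H(x)=\delta\,\frac{Q_{t,H}(x)}{P_H(x)},\qquad t=t(|x|),$$
if $|x|<2b$, $w_t(x)\le D$, $w(x)\le R$ and $P_H(x)>0$. Otherwise put $f_H(x)=0$.

We first check that $(P_H,a,f_H)$ is an instance. A non-blank marked entry contributes a factor of at most $1/r$ to the likelihood ratio at scale $t$, and at most $1/(1-r)$ at any other scale. All other entries contribute 1. Hence
$$f_H\le\delta\, r^{-D}(1-r)^{-R}\le1.$$
At every fixed length, $\sum_xP_H(x)f_H(x)\le\delta$. Also $T\ge a$ always. Thus (1) holds.

Now consider a transcript $\omega$, which lists the $m<2b$ samples drawn and the indices output. Under any sample distribution $P$, its probability is $\pi(\omega)P(x)P(y)$. Here $\pi(\omega)$ is the probability of the workaround's decisions given these samples, and it does not depend on $P$.

Let $\omega$ have output length $s$ and satisfy $\mathcal E_t$, where $t=t(s)$. Put $j=w_t(y)<d_t$. Let $I$ indicate that the $j$ discarded vectors in the marked channel of scale $t$ all lie in $H_t$. The uniform distribution on $H_t$ gives each of its points $q$ times the mass that the uniform distribution on the whole space does. Therefore
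$$
\begin{aligned}
\pi(\omega)P_H(x)P_H(y)f_H(x)
&=\delta\,\pi(\omega)\,Q_{t,H}(x)\,P_H(y)&&\{\text{definition of }f_H\}\\
&\ge\delta\,\pi(\omega)\,Q_{t,H}(x)\,Q_{t,H}(y)\,(1-r)^{w(y)}q^jI&&\{\text{entry by entry}\}\\
&\ge(1-\eta)\,\delta\,\pi(\omega)\,Q_{t,H}(x)\,Q_{t,H}(y)\,q^jI.&&\{w(y)\le R\}
\end{aligned}\tag{2}
$$

Fix $\omega$ and all of $H$ except the hyperplane $H_t$. Neither $Q_{t,H}$ nor membership in $\mathcal E_t$ depends on $H_t$, so only $I$ varies in the last line. The hyperplane is the kernel of a uniformly random nonzero linear functional. At least $q^{d_t-j}-1$ such functionals vanish on the $j$ vectors. Hence
$$\mathbb E_{H_t}[q^jI]\ge q^j\,\frac{q^{d_t-j}-1}{q^{d_t}-1}\ge1-q^{\,j-d_t}\ge1-\eta.$$

Average (2) over $H$, and sum over these transcripts and over $s$. Since the inflation bound holds for each $H$, we get
$$K\delta\ \ge\ \mathbb E_H\,\mathbb E_{P_H}f_H(x)\ \ge\ (1-\eta)^2\,\delta\sum_{s<2b}\Pr\nolimits_{t(s)}\{\mathcal E_{t(s)}\wedge N=s\}.$$
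The last sum is $\sum_sg(s)$. $\square$

### 4.4 Proof of the Lower Bounds in Theorem A

Fix $\eta\in(0,1/2)$ and take
$$S=\Theta,\quad\nu=1,\quad d_t=t,\quad p_t=1,\quad q>1+b/\eta,\quad D=2b,\quad R=2bM.$$
Let $\delta\le\eta/M$ be small enough for Lemma 3. Consider an honest workaround with inflation $K$. We may assume $K\le M$, since both claimed bounds are at most $M$.

The probability that $t$ uniform vectors fail to span $\mathbb F_q^t$ is at most $\sum_{j\ge1}q^{-j}\le\eta/b$. Thus $\Pr_t\{T\ne t\}\le\eta/b$ and $\mathbb E_tT\le t+\eta$.

If $N\ge t$ and $m<2t$, then fewer than $t$ samples are discarded, so $\mathcal E_t$ holds. By honesty and Lemma 2,
$$\Pr\nolimits_t\{m\le s\}\le\eta+\sum_{t\le j\le s}g(j)\qquad\text{for }0\le s<2t. \tag{3}$$

*Part 2.* If $m\le2T-1$ always, then (3) with $s=2t-1$ gives $\sum_{t\le j<2t}g(j)\ge1-2\eta$. These ranges are disjoint for the $\lfloor\log_2\Lambda\rfloor+1$ values $t=a,2a,4a,\dots$ in $\Theta$. Lemma 3 gives
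$$K\ge(1-\eta)^2(1-2\eta)\big(\lfloor\log_2\Lambda\rfloor+1\big).$$
Now let $\eta\to0$.

*Part 1.* Suppose the cost is $c$. We turn $g$ into a checkpoint set by systematic sampling [13]. Place half-open intervals of lengths $g(a),\dots,g(2b-1)$ end to end. Put $j$ in $G$ if its interval meets $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. Then
$$\mathbb E|G|\le\sum_jg(j),\qquad \Pr\{G(t)\le s\}=\min\Big(1,\sum_{t\le j\le s}g(j)\Big).$$
For every $t\in\Theta$,
$$
\begin{aligned}
\mathbb E\min(G(t),2t)&=\sum_{s=0}^{2t-1}\Pr\{G(t)>s\}\\
&\le\sum_{s=0}^{2t-1}\big(\Pr\nolimits_t\{m>s\}+\eta\big)&&\{\text{by (3)}\}\\
&\le c(t+\eta)+2t\eta&&\{\text{cost }c\}\\
&\le\big(c+(c+2)\eta\big)\,t.
\end{aligned}
$$
Replacing all checkpoints above $b$ by $b$ increases neither $|G|$ nor any $G(t)$ with $t\in\Theta$. Lemma 3 therefore gives
$$K\ge(1-\eta)^2\,\Phi\big(c+(c+2)\eta\big).$$
The distributions on subsets of $\Theta$ form a compact set, so $\Phi$ is lower semicontinuous. Letting $\eta\to0$ finishes the proof. $\square$

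Theorem B needs a much smaller $D$, and hence small dimensions and mostly blank entries. A workaround could then try to discard the few vectors and keep the blanks. We use several channels per scale so that the resulting shortage of vectors violates Lemma 2. The appendix gives the proof.

### 4.5 Proof of the Lower Bound in Theorem C

Let $\eta=\xi/5$ and $L=\lceil2\ln(1/\eta)\rceil$. Take
$$S=\Theta,\quad\nu=1,\quad d_t=1,\quad p_t=\min(1,L/t),\quad q\ge1/\eta,\quad D=L/\eta,\quad R=b^2.$$
Since $b\ge2$, there is $A$ depending only on $\xi$ such that $\delta\le b^{-A}$ implies both the hypothesis of Lemma 3 and $3b^2\delta\le\eta$. Consider an honest workaround with cost 1 and inflation $K\le M\le b$.

Here $H_t=\{0\}$. Under $\Pr_t$ we have $T=\min(b,\max(t,\tau))$, where $\tau$ is the time of the first nonzero vector at scale $t$. Also
$$\Pr\nolimits_t\{\tau>t\}=\big(1-p_t(1-1/q)\big)^t\le\max(1/q,\,e^{-L/2})\le\eta.$$

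We claim that $\Pr_t\{m<T\}\le2K\delta$. If $m<T$, then $m<t$ or $m<\min(b,\tau)$. The first event implies $N<t$, so it has probability at most $K\delta$.

For the second event, let $Q_0$ be the distribution with the same rates in which all vectors are zero. A transcript with no nonzero vector is at least as likely under $Q_0$ as under $Q_{t,H}$. Under $Q_0$ we have $T=b$, so $(Q_0,b,\mathbb I\{|x|<b\})$ is an instance. By honesty, $\Pr_{Q_0}\{m<b\}\le K\delta$. This proves the claim.

Cost 1 now gives
$$\Pr\nolimits_t\{m>T\}\le\mathbb E_t(m-T)_+\le\mathbb E_t(T-m)_+\le2bK\delta.$$
So with probability at least $1-\eta-2bK\delta-K\delta\ge1-2\eta$, we have $T=t$, $m\le T$ and $N\ge t$. In that case $m=N=t$, and nothing is discarded.

By Markov's inequality, $w_t(z_1,\dots,z_t)\le D$ with probability at least $1-\eta$. Also $w(z_1,\dots,z_t)\le tM\le R$ always. Hence $g(t)\ge1-3\eta$ for every $t\in\Theta$. Lemma 3 gives
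$$K\ge(1-\eta)^2(1-3\eta)M\ge(1-\xi)M.\qquad\square$$

## 5 Conclusion

Among black-box workarounds, and for the failure probabilities stated in the theorems, neither of Chen's repairs can be substantially improved in one measure without a loss in the other. Bounded inflation requires twice the samples, and drawing no extra samples requires nearly the full union bound. Rounding or regenerating attains the trade-off in between. The model uses nothing specific to RR sets, so the results apply to any general-purpose reduction from a fixed-length guarantee to a length chosen from the data.

One gap remains. When $\delta=\Lambda^{-\ell}$ for a constant $\ell\ge1$ and $c\in(1,2)$ is fixed, our bounds on $K^*(c)$ differ by a factor of order $\ln\ln\ln\Lambda$.

## Appendix: Detailed Proof of the Lower Bounds in Theorem B

*Proof of part 2.* Let $\kappa=(1-\xi)\kappa(c)$, so that $\psi(\kappa)>c$. Suppose an honest workaround has cost $c$ and inflation $K\le\kappa\ln\Lambda$. We derive a contradiction by choosing $\eta\in(0,1/10)$ small in terms of $c$ and $\xi$, and then taking $\Lambda$ large. The constants in $O(\eta)$ depend only on $c$ and $\xi$.

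**Parameters.** Let $q\ge1/\eta$ be prime, and put
$$\nu=\lceil\eta^{-2}\ln\ln\Lambda\rceil,\qquad d=\lceil4\eta^{-3}\ln(\nu/\eta)\rceil.$$
Let $s_j=ad\,e^{j\eta}$ for $j\ge0$, and let $S$ consist of the numbers $t_j=\lceil s_j\rceil$ with $s_j\le b$. Since $\eta s_j\ge1$, the $t_j$ are distinct and $t_j\le e^\eta s_j$. For large $\Lambda$, their number $J$ satisfies
$$(1-\eta)\ln\Lambda\le\ln(\Lambda/d)\le\eta J\le\ln\Lambda+1. \tag{4}$$
Take
$$d_t=d,\qquad p_t=d/t\le1/a,\qquad D=3d,\qquad R=2\Lambda J/\eta.$$
For large $\Lambda$, the hypothesis of Lemma 3 holds whenever $\delta\le\Lambda^{-6d}$. Moreover $6d\le A\ln\ln\ln\Lambda$ for some $A$ depending only on $\eta$, and this is the $A$ of the theorem. Put $\beta=(\ln\Lambda)^{-2}$. For large $\Lambda$ we have $\delta\le\beta$ and $K\beta\le\eta$.

**Step 1: the rule stops near $t$.** Fix $t\in S$, write $p=p_t$, and work under $\Pr_t$. Until a channel of scale $t$ spans its space, each sample raises its rank with probability at least $p(1-\eta)$.

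Consider a block of $t'=\lceil(1+3\eta)t\rceil\le(1+4\eta)t$ samples. A binomial variable with $t'$ trials and success probability $p(1-\eta)$ has mean $\mu\ge(1+\eta)d$. By the Chernoff bound, the block fails to span a given channel with probability at most
$$\exp\Big(-\frac{(\mu-d)^2}{2\mu}\Big)\le e^{-\eta^2d/4}\le\eta/\nu.$$
So each block completes scale $t$ on its own with probability at least $1-\eta$. Disjoint blocks are independent and $t'\ge t$, so
$$\mathbb E_tT\le t'/(1-\eta)\le(1+6\eta)\,t. \tag{5}$$

**Step 2: a short run discards fewer than $d$ vectors.** We bound the probabilities of four bad events under $\Pr_t$.

(a) $N<t$. This has probability at most $K\delta\le\eta$ by Lemma 2.

(b) $w(z_1,\dots,z_{2b})>R$. The mean of the left side is at most $2bJ/a=\eta R$, so the probability is at most $\eta$.

(c) $w_t(z_1,\dots,z_s)>ps+\eta d$ for some $s\le2t$. By Kolmogorov's maximal inequality, the probability is at most $2d/(\eta d)^2\le\eta$.

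(d) $N\le2t$ and $w_t(x)<pN-\eta d$. We show that the probability is at most $3\eta$.

Call a channel of scale $t$ *thin* in a sequence of length $\theta\le2t$ if it has fewer than $p\theta-\eta d$ non-blank entries. In an i.i.d. sequence of fixed length, the channels are thin independently, each with probability at most $\eta$ by Chebyshev's inequality. Let $B$ be the set of sequences of length at most $2t$ with more than $2\eta\nu$ thin channels. Hoeffding's inequality [9] gives
$$Q_{t,H}^\theta(B)\le e^{-2\eta^2\nu}\le\beta$$
at every length $\theta$. By Lemma 2, $\Pr_t\{x\in B\}\le K\beta\le\eta$. Under $\Pr_t$, the marked channel $i_t$ is uniform and independent of the run. Given any output of length at most $2t$ outside $B$, it is therefore thin with probability at most $2\eta$. This proves the bound in (d).

Suppose none of (a)–(d) occurs and $m<(2-2\eta)t$. Then $t\le N\le m$, and
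$$w_t(y)=w_t(z_1,\dots,z_m)-w_t(x)\le p(m-N)+2\eta d<d.$$
Also $w_t(x)\le pm+\eta d\le3d$. Hence $\mathcal E_t$ holds. It follows that
$$\Pr\nolimits_t\{m\le ut\}\le6\eta+\sum_{t\le s\le ut}g(s)\qquad\text{for }1\le u<2-2\eta. \tag{6}$$

**Step 3: averaging over the scales.** Choose $t$ uniformly from $S$, run the experiment $\Pr_t$, and let $Y=m/t$. By (5) and the cost bound, $\mathbb EY\le c(1+6\eta)$.

For a fixed integer $s$, the condition $t_j\le s\le ut_j$ implies $s_j\le s\le ue^\eta s_j$. This holds for at most $(\ln u)/\eta+2$ indices $j$. So for $1\le u<2-2\eta$,
$$
\begin{aligned}
\Pr\{Y\le u\}&\le6\eta+\frac{\ln u+2\eta}{\eta J}\sum_sg(s)&&\{\text{by (6)}\}\\
&\le6\eta+\frac{\kappa\,(\ln u+2\eta)}{(1-\eta)^3}&&\{\text{Lemma 3 and (4)}\}\\
&\le\kappa\ln u+O(\eta).
\end{aligned}
$$
In particular, $\Pr\{Y\le1\}=O(\eta)$. Integrating the tail gives
$$\mathbb EY\ge\int_0^{2-2\eta}\Pr\{Y>u\}\,du\ge1+\int_1^2\max(0,1-\kappa\ln u)\,du-O(\eta)=\psi(\kappa)-O(\eta).$$
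Since $\psi(\kappa)>c$, this contradicts $\mathbb EY\le c(1+6\eta)$ when $\eta$ is small enough. $\square$

*Proof of part 3.* Take $A$ from part 2 with $\xi=1/2$, and let
$$\Lambda'=\big\lfloor\Lambda^{1/(A\ln\ln\ln\Lambda)}\big\rfloor.$$
For large $\Lambda$ we have $\Lambda_0\le\Lambda'\le\Lambda$ and
$$\delta\le1/\Lambda\le(\Lambda')^{-A\ln\ln\ln\Lambda'}.$$
Every rule and instance for the range $\{a,\dots,a\Lambda'\}$ is also one for $\Theta$. Applying part 2 to this smaller range gives
$$K^*(c)\ge\tfrac12\kappa(c)\ln\Lambda'=\Omega(\ln\Lambda/\ln\ln\ln\Lambda).\qquad\square$$
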